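# Complexity of Guessing in Minesweeper: Approximating the Winning Probability of a Position is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the computational complexity of Minesweeper when the player is allowed to guess. The *value* of a partially uncovered board with $N$ cells is the probability that optimal play wins, when all consistent arrangements of mines are equally likely. Computing the value has been known to be PSPACE-hard since 2012, but only through boards of exponentially small value. We prove that it is PSPACE-complete to distinguish value at least 99% from value at most 1%. More strongly, it is PSPACE-complete to distinguish value at least $1-N^{-\alpha}$ from value at most $2^{-N^\beta}$, for any constants $\alpha>0$ and $\beta\ge0$ with $\alpha+2\beta<1$. The condition $\alpha<1$ is optimal unless $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$: for every constant $K$, value at least $1-K/N$ can be distinguished from value at most $1/2$ in randomized polynomial time with an NP oracle.

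## 1 Introduction

Anyone who plays Minesweeper soon meets a position in which no cell is provably safe. The game does not end there. The player must guess, weighing the danger of each cell against what its clue might reveal.

Most of the complexity theory of Minesweeper stops just before this point. Deciding whether clues are consistent is NP-complete [Kay00]. The MIT Hardness Group [MIT24] showed that it is coNP-complete to decide whether some cell is provably safe, and also whether a whole game can be won by safe clicks. A player who may guess needs something else: the *value* of the position, meaning the probability of winning with optimal play.

De Bondt [Bon12] proved that optimal play is PSPACE-hard, and pointed out a drawback of his proof. Each existential quantifier costs the player a fair coin flip, so his positions are almost certain to be lost however they are played. This leaves open how hard it is to estimate the value to within a few percent, or to play well when good play is likely to win. For a constant additive gap, we know of no earlier lower bound beyond coNP-hardness.

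In this paper we show that both tasks are PSPACE-hard. For constants $\alpha>0$ and $\beta\ge0$ with $\alpha+2\beta<1$, it is PSPACE-complete to distinguish $N$-cell positions of value at least $1-N^{-\alpha}$ from those of value at most $2^{-N^\beta}$ (Theorem 4.2). Consequently, unless $\mathrm{PSPACE}=\mathrm{BPP}^{\#\mathrm P}$, every polynomial-time player almost always loses from some positions that optimal play almost always wins. This holds even if the player is told the exact probability of a mine in every cell (Corollary 4.4).

We also determine the exponent at which this hardness stops. For $1\le K\le N/4$, a randomized algorithm with an NP oracle distinguishes value at least $1-K/N$ from value at most $1/2$ in time $N^{O(K)}$ (Theorem 2.6). So distinguishing $1-N^{-\alpha}$ from $1/2$ is PSPACE-complete for every $0<\alpha<1$, and lies in the polynomial hierarchy for every $\alpha\ge1$.

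Our hardness results concern worst-case, partially uncovered boards under the ordinary rules. We do not show that these boards can be reached from a single click by safe moves, as [Bon12] and [MIT24] do for theirs. We also do not claim that the range of $\beta$ is optimal.

Section 2 defines the problem, reviews earlier work, and proves the upper bounds. Section 3 develops an abstract guessing game and proves that it is hard. Section 4 builds that game in Minesweeper from three small tiles.

## 2 Prior work and definitions

### 2.1 Playing without guessing

**Definition 2.1.** A ***position*** is a rectangular board of $N$ cells, each either covered or uncovered with a clue, together with the total number of mines. A ***solution*** is a set of that many covered cells such that every clue counts the members of the set among its eight neighbors. Input positions are assumed to have a solution.

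Kaye [Kay00] studied whether clues can be satisfied at all. Scott, Stege, and van Rooij [SSR11] introduced the question of whether the contents of some cell can be inferred. Hearn observed that it is coNP-complete to decide whether a position can definitely be solved (see [DH]).

The MIT Hardness Group [MIT24] found a gap in the earlier proofs about inference: cells inside a gadget can become provably safe, and clicking them leaks information. Their repair uses the following notion.

**Definition 2.2.** A covered cell is ***silent*** if it shows the same clue in every solution in which it is safe.

Silence is our starting point. It lets us hide a large circuit on the board while controlling exactly what any sequence of clicks reveals about it. If every cell is silent, the best possible winning probability is one over the number of solutions. So the uniqueness reduction in [MIT24] already makes it coNP-hard to distinguish winning probability $1$ from at most $1/2$.

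### 2.2 Winning probability

**Definition 2.3 (Minesweeper gap problem).** To play a position $B$, a solution is chosen uniformly at random and hidden. The player clicks covered cells one at a time. Clicking a mine loses, and clicking any other cell shows its clue. The player wins when only mines remain covered. The ***value*** $\mathrm{val}(B)$ is the largest winning probability of any strategy. The ***risk*** of a cell is the fraction of solutions of the current position in which it is a mine.

The promise problem $\mathrm{Gap}(f,g)$ asks whether $\mathrm{val}(B)\ge f(N)$ or $\mathrm{val}(B)\le g(N)$, for boards large enough that $f(N)>g(N)$.

Deterministic strategies attain the value. Automatically opening the neighbors of a zero does not change it.

De Bondt [Bon12] proved that optimal play is PP-hard, and PSPACE-complete when tiny values are allowed. For a formula with $e$ existential variables, his positions have value between $\frac34 2^{-e}$ and $2^{-e}$. We reuse two of his ideas: a gadget which reveals one bit to a player who knows another, and the observation that an uninformative guess can be replaced by an assumption.

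Gaspers, Rümmele, Saffidine, and Tran [GRST18] obtained PSPACE-completeness for constant probabilities in a different game, in which the number of clicks is limited. We impose no such limit.

The following containment is known [Bon12].

**Proposition 2.4.** The value can be computed in polynomial space.

*Proof.* Let $\nu(P)$ be the largest number of solutions of $P$ won by a single strategy. If $P$ has exactly as many covered cells as mines, then $\nu(P)$ is 1 or 0 according to whether these cells form a solution. Otherwise $\nu(P)=\max_c\sum_{i=0}^8\nu(P_{c,i})$, where $P_{c,i}$ shows clue $i$ at the covered cell $c$. The recursion has depth at most $N$. Divide by the number of solutions. ∎

We prove hardness in Section 4.

### 2.3 Nearly certain wins

Let $\mathrm{val}(B)=1-\varepsilon$, and fix a deterministic optimal strategy Opt. Suppose another player has reached an unfinished position $P$ from $B$. Replay Opt from $B$ using the clues visible in $P$, until it asks for a cell that is still covered in $P$. Call this cell the ***advice*** at $P$. If the advice is a mine, then Opt loses on the hidden solution.

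This already gives a guarantee for the familiar greedy strategy.

**Proposition 2.5.** Always clicking a cell of least risk loses with probability at most $N\varepsilon$.

*Proof.* At $P$, the least risk is at most the risk of the advice, which is at most $\Pr[\text{Opt loses}\mid P]$. Summing over the positions reachable after $i-1$ clicks, the $i$th click is fatal with probability at most $\varepsilon$. There are at most $N$ clicks. ∎

Looking ahead handles larger $\varepsilon$. We use the sparse sampling method of Kearns, Mansour, and Ng [KMN02], branching only at clicks of substantial risk.

**Theorem 2.6.** Fix $0<\theta<1$. Given a position and $K\ge1$, a randomized algorithm with an NP oracle solves $\mathrm{Gap}(1-K/N,\ 1-K/N-\theta)$ in time $N^{O(K)}$, with error probability at most $1/3$.

*Proof.* Bellare, Goldreich, and Petrank [BGP00] show how to generate an exactly uniform witness of an NP relation in randomized polynomial time with an NP oracle. The generator may report failure. By repetition, we can therefore sample a solution of any position with failure probability at most $2^{-N^2}$. We will take $N^{O(N)}$ samples at most, so failures are negligible for large $N$. Small boards are solved by brute force.

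Put $\lambda=\theta/(8N)$. From polynomially many samples we can label a cell of a position *cheap* or not, so that cells of risk at most $\lambda$ are cheap and cells of risk above $2\lambda$ are not, with error probability $2^{-\Omega(N^2)}$. There are at most $N10^N$ pairs of a position and a cell. So we choose the coins for this test once, and with probability $1-o(1)$ obtain a deterministic test which is always correct.

A *cautious phase* repeatedly clicks the first cheap cell, until the game ends or no cell is cheap. In the latter case the position is *stuck*. Consider strategies which alternate cautious phases with single clicks at stuck positions, called *guesses*. Let $U$ be the best winning probability of such a strategy with at most $k=\lceil32K/\theta^2\rceil$ guesses. Clearly $U\le\mathrm{val}(B)$.

Suppose $\varepsilon\le K/N$, and consider always guessing the advice.

- The cautious phases lose with total probability at most $2\lambda N=\theta/4$.
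- The guesses lose with total probability at most $\varepsilon$, since Opt loses whenever they do.
- Every guess has risk above $\lambda$, so the expected number of guesses is at most $\varepsilon/\lambda$. More than $k$ are made with probability at most $\varepsilon/(\lambda k)\le\theta/4$.

Hence $U\ge1-K/N-\theta/2$, and it suffices to estimate $U$ with error less than $\theta/4$. We may replace $k$ by $\min(k,N)$.

Let $u_j(P)$ be the best winning probability with $j$ guesses left, where $P$ is stuck or finished. It is immediate if $P$ is finished or $j=0$. Otherwise
$$u_j(P)=\max_c\ \mathbb E\,[u_{j-1}(P')],$$
where $P'$ results from clicking $c$ and running a cautious phase. We can sample $P'$ by sampling a solution of $P$. Estimate $u_j(P)$ by averaging $s$ independent recursive estimates for each $c$, and taking the largest average.

Let $e_j$ be the largest expected absolute error of this estimate. Each average has bias at most $e_{j-1}$ and standard deviation at most $1/\sqrt s$, so $e_j\le e_{j-1}+N/\sqrt s$. Averaging once more over the first cautious phase estimates $U$ with expected error at most $(k+1)N/\sqrt s$. A value of $s$ polynomial in $N$ makes this at most $\theta/20$. By Markov's inequality, the error is then below $\theta/4$ with probability at least $4/5$. The running time is $(Ns)^{k+1}\mathrm{poly}(N)=N^{O(K)}$. ∎

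In particular, for constant $K$, the problem $\mathrm{Gap}(1-K/N,1/2)$ is not PSPACE-hard unless $\mathrm{PSPACE}=\mathrm{BPP}^{\mathrm{NP}}$.

## 3 The door framework

We want the player to act as the prover in an interactive proof, paying a tiny risk for each message. There are three obstacles.

First, nothing commits the player to a message. If one choice is cheap, then so is going back to try another. We will use a proof system which tolerates a limited amount of backtracking.

Second, a clue cannot depend on earlier clicks, and there are only polynomially many cells for exponentially many conversations. We will represent a conversation by a short secret fingerprint.

Third, the board implementing all this is far larger than the amount of backtracking it tolerates, which would give only a small exponent $\alpha$. We will nest the construction inside itself, so that the cost of cheating multiplies at each level while the overhead is paid once.

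### 3.1 Door games

**Definition 3.1.** A ***door game*** has a uniformly random hidden bit string $\omega$ and a finite set of ***doors***. Each door has a ***guard***, which is a bit, and a ***message***, which is a string of fixed length. Both are known functions of $\omega$.

The player ***tries*** a door by betting on its guard. A wrong bet is fatal. A correct bet ***opens*** the door and shows its message. The player ends the game by naming a string, and wins if it is $\omega$. The ***value*** is the best winning probability.

Replacing a door by one door for each bit of its message, all with the same guard, does not change the value. Once one of them is open, the others can be opened safely.

**Definition 3.2.** A ***program*** of ***width*** $w$ and ***length*** $t$ is a list of $t$ instructions on $w$ one-bit registers. Each instruction does one of the following:

- loads a new bit of $\omega$ into a register;
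- stores the NOR of two registers in a register;
- declares a door whose guard and message are the current contents of two registers.

Registers are written before they are read. The program describes the game consisting of the doors it declares.

The ***product*** of several door games has independent hidden strings and all of their doors. The player must name every string. Concatenating programs describes their product.

**Lemma 3.3.** The value of a product is the product of the values.

*Proof.* Playing the games one after another achieves the product.

For the upper bound, let $\nu_i(\Omega)$ be the largest number of strings in a set $\Omega$ won by one strategy for game $i$. A try partitions the surviving strings of $\Omega$ by message, and the sum of $\nu_i$ over the parts is at most $\nu_i(\Omega)$. In the product game, the strings consistent with a history form a set $\prod_i\Omega_i$, and a try affects only one factor. By induction from the leaves of its decision tree, a strategy wins on at most $\prod_i\nu_i(\Omega_i)$ of them. ∎

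### 3.2 Interactive proofs as linear equations

A ***transcript*** is a sequence $\tau=(a_1,y_1,\dots,a_L,y_L)$. At step $i$ the prover chooses a bit $a_i$, and then receives a uniformly random ***block*** $y_i\in\{0,1\}^\ell$. Logarithms are base 2.

The second part of the next lemma is a form of round-by-round soundness [CCH+19].

**Lemma 3.4.** Let $A\in\mathrm{PSPACE}$. There is a constant $\kappa$ with the following property. From an input $x$ of length $n\ge2$ and a power of two $R\ge32$, we can compute in polynomial time numbers $L,\ell,q\le(n\log R)^\kappa$ and an integer affine function $F$ of the bits of a transcript, with values in $\{-3,\dots,2\}^q$, such that:

1. If $x\in A$, some prover achieves $F(\tau)=0$ whatever the blocks are.
2. If $x\notin A$, then for each partial transcript and next bit we can designate at most an $R^{-2}$ fraction of the blocks as ***lucky***, so that every transcript with $F(\tau)=0$ contains a lucky block.

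*Proof.* By Shamir's theorem [Sha92], $A$ has a public-coin interactive proof with $r=\mathrm{poly}(n)$ rounds, perfect completeness, and soundness error at most $1/2$. Parallel repetition of public-coin proofs multiplies their soundness errors [BM88]. So $2r\log R+1$ parallel copies give error less than $R^{-2r}$, still in $r$ rounds.

Have the prover send its messages one bit per step. The block following the last bit of a message is the verifier's reply, and all other blocks are ignored.

Write the verifier's final decision as a NAND circuit. For each gate, with inputs $u$ and $v$, append two steps in which the prover supplies the output $z$ and an extra bit $z'$. The equation
$$u+v+2z-z'-2=0$$
can be satisfied by a choice of $z'$ exactly when $z=\mathrm{NAND}(u,v)$. Let $F$ list the left sides of these equations, followed by the circuit's output minus 1. This gives part 1.

For part 2, let $p(\tau)$ be the best probability of reaching $F=0$ from a partial transcript $\tau$. Call $y$ lucky after $(\tau,a)$ if $p(\tau,a,y)>R^2p(\tau)$. Since $\mathbb E_y\,p(\tau,a,y)\le p(\tau)$, at most an $R^{-2}$ fraction of blocks are lucky.

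A step whose block is ignored cannot increase $p$. So along a transcript with no lucky block, $p$ starts below $R^{-2r}$ and grows by a factor of at most $R^{2r}$. It ends below 1, which means $F(\tau)\ne0$. ∎

### 3.3 Vaults

Fix $x$, $R$, and $F$ as in Lemma 3.4, and an integer $d\ge1$. Put
$$T=R/32,\qquad Q=R^3,\qquad\delta=\frac1{2T^d}.$$
Because $F$ is affine, we can write $F(\tau)=F_0+\sum_{i=1}^LF_i(a_i,y_i)$.

We will track this sum through a random linear fingerprint, and disguise the fingerprint with random pads. Secret fingerprints are a classical tool for verifiers with little memory [Lip90, Con91]. Disguising the states of a branching program is familiar from secure computation [NN01].

**Definition 3.5.** A ***vault*** is a collection of doors together with a hidden uniformly random bit $k$, its ***key***.

A vault of ***height*** 0 has one door. Its message is $k$, and its guard is the AND of $\log(1/\delta)$ further random bits.

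A vault of height $j$, for $1\le j\le d$, contains $R$ independent ***inner vaults*** of height $j-1$, with keys $k_1,\dots,k_R$. It has their doors, and also doors of its own, defined as follows.

The ***nodes*** are a root of depth 0 and all triples $(i,s,z)$ with $1\le i\le L$ and $s,z\in\mathbb Z_Q$. We call $i$ the ***depth*** and $s$ the ***slot***. The following data are hidden, uniform, and independent:

- a vector $\rho\in\mathbb Z_Q^q$;
- a ***pad*** $\pi(i,s)\in\mathbb Z_Q$ for each depth $i\ge1$ and slot $s$;
- a ***password*** $b(v)\in\{0,1\}$ and a ***toll*** $h(v)\in\{1,\dots,R\}$ for each node $v$;
- a block $y(v,a)$ and a slot $s(v,a)$ for each node $v$ of depth less than $L$ and each bit $a$.

The ***state*** of a node is the element of $\mathbb Z_Q$ given by
$$\sigma(\text{root})=\rho\cdot F_0,\qquad\sigma(i,s,z)=z+\pi(i,s).$$
If $v$ has depth $i<L$, its ***child*** $v^a$ is the unique node of depth $i+1$ with slot $s(v,a)$ and state
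$$\sigma(v)+\rho\cdot F_{i+1}(a,y(v,a)).$$
The ***card*** of $v$ is $(v,b(v),h(v))$.

The vault has an ***entrance*** door, with guard 0, whose message is the card of the root. It also has a door for each node $v$, with guard $b(v)\oplus k_{h(v)}$.

- If $v$ has depth less than $L$, the message consists of $y(v,a)$ and the card of $v^a$, for both values of $a$.
- If $v$ has depth $L$, the message is $k$ when $\sigma(v)=0$, and 0 otherwise.

A walk from the root to depth $L$ spells out a transcript $\tau$, and ends at a node of state $\rho\cdot F(\tau)$. To take a step safely, the player needs the node's card and the key named by its toll.

The tolls make many nodes share few inner vaults. They play the role that dispersers play in Umans's inapproximability results [Uma99].

**Lemma 3.6.** If $x\in A$, there is a strategy which learns the key of a vault of height $j$ unless it dies, and which dies with probability at most $\delta(L+1)^j$.

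*Proof.* At height 0, bet that the guard is 0.

At greater height, open the entrance and walk down from the root, choosing children as the prover of Lemma 3.4(1) would. At each node $v$, learn $k_{h(v)}$ recursively unless it is already known, and then open the door of $v$. The last node has state 0, so its message is the key.

The walk uses at most $L+1$ inner vaults. Which ones it needs is independent of their contents, so a union bound completes the induction. ∎

### 3.4 Hardness

When $x\notin A$, we will show that each level multiplies the risk needed to learn the key by $T$, up to a small additive error.

In the ***key game*** of a vault, the player tries doors and then either quits or ***claims*** a value for the key. A correct claim is a success, and a wrong claim is fatal. For a given strategy, write $S$ for the probability of success and $D$ for the probability of death.

We seek an upper bound on $S$ which is affine and increasing in $D$. So we may assume that the strategy is deterministic and never tries a door twice. At positive height, we may also assume that it begins by opening the entrance.

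Fix such a strategy for a vault of positive height. The following terms refer to this vault's own nodes, and not to those of its inner vaults.

- A node is ***known*** once its card has been shown.
- A ***blind move*** is a claim, or a try at the door of a node that is not known.
- The key $k_u$ is ***confirmed*** when the door of a known node with toll $u$ is opened.

The ***cut play*** is the play stopped just after the first blind move, or as soon as the keys of $T$ different inner vaults are confirmed, whichever comes first. Let $D_0$ be the probability that the cut play ends with a fatal blind move.

**Lemma 3.7.** If $x\notin A$, the cut play contains a blind move with probability at most $2D_0+5/R$.

*Proof.* Fix the contents of all inner vaults. We compare the cut play with an ideal experiment, in which $\rho$ is drawn but has no effect on the player. In this experiment:

- The root has a uniform password and toll, and known nodes have their usual guards.
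- Opening a known node of depth $i<L$ generates, for each $a$, a block, a node $(i+1,s,z)$, a password, and a toll. These are all fresh and uniform.
- Opening a known node of depth $L$ shows 0.
- A blind move is fatal with probability $1/2$, independently of the past.

The generated nodes form a tree, so each has a partial transcript. *Abort* the experiment as soon as one of the following occurs.

- (a) The doors of $R$ known nodes have been opened.
- (b) Two generated slots are equal.
- (c) A generated block is lucky for the partial transcript and bit that precede it.
- (d) A known node of depth $L$ is opened whose transcript has $F(\tau)\ne0$ but $\rho\cdot F(\tau)=0$ in $\mathbb Z_Q$.

Apply the same abort rule to the real cut play. We claim that the two processes have the same distribution until they abort, even conditioned on $\rho$. To see this, draw each hidden entry of the real vault only when it is first needed.

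When a known node $v$ of depth $i<L$ is opened, its entries $s(v,a)$ and $y(v,a)$ are fresh. Unless (b) occurs, each child's slot is new, so its pad is fresh. This makes the child's last coordinate uniform and independent of everything drawn before. The child is a new node, so its password and toll are fresh too.

When a known node of depth $L$ is opened, its state is $\rho\cdot F(\tau)$. Unless (c) or (d) has occurred, this is nonzero, so the message is 0 and $k$ is not needed.

Finally, a blind move is decided by $k$ or by the password of an unknown node. Neither has been drawn, so the move is fatal with probability $1/2$. This proves the claim.

We now bound the probability of an abort in the ideal experiment. At most $2R$ nodes are generated, including the root.

If (a) occurs, then $R$ of the first $2R$ tolls lie in one set of $T$ values, because at most $T$ keys are confirmed. The tolls are independent and uniform. A union bound over the set of values and the choice of tolls gives probability at most
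$$2^R\cdot2^{2R}\cdot32^{-R}=4^{-R}.$$

Event (b) has probability at most $\binom{2R}2/Q\le2/R$. Event (c) has probability at most $2R\cdot R^{-2}=2/R$.

For (d), a nonzero vector $F(\tau)$ has an entry not divisible by 4, so $\Pr_\rho[\rho\cdot F(\tau)=0]\le2/Q$. If rule (d) is omitted, the ideal play is independent of $\rho$ and opens at most $R$ nodes. So (d) has probability at most $2R/Q=2/R^2$.

The total is at most $5/R$. Exactly half the probability of making a blind move before an abort belongs to fatal blind moves, so that probability is at most $2D_0$. ∎

**Lemma 3.8.** If $x\notin A$, every strategy for the key game of a vault of height $j\le d$ satisfies
$$S\le\frac{5\cdot33^j}R+2T^{d-j}D.$$

*Proof.* We use induction on $j$. At height 0, a strategy which tries the door has $D\ge\delta=1/(2T^d)$. One which does not has $S=D$. The bound holds in both cases.

Let $j\ge1$. For each inner vault $u$, let $S_u$ be the probability that the cut play confirms $k_u$. Let $D_u$ be the probability that, before confirming $k_u$, the cut play dies at a door of inner vault $u$ or at the door of a known node with toll $u$. The events defining $D_0,D_1,\dots,D_R$ are disjoint, so these probabilities sum to at most $D$.

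We construct a randomized strategy for the key game of inner vault $u$. Sample all hidden data outside that vault, and simulate the cut play, passing along tries at doors of vault $u$. When the simulation first bets a bit $g$ at a known node $v$ with toll $u$, claim that the key is $g\oplus b(v)$. If the simulation first reaches a blind move or ends in another way, quit.

This simulation is possible because the outer vault's own messages do not depend on its inner vaults. Among known nodes, only those with toll $u$ have guards that depend on vault $u$.

The new strategy succeeds with probability $S_u$ and dies with probability $D_u$. By induction,
$$S_u\le\frac{5\cdot33^{j-1}}R+2T^{d-j+1}D_u.$$

If the original strategy succeeds, then its cut play either contains a blind move or confirms $T$ keys. By Lemma 3.7 and Markov's inequality,
$$S\le\frac5R+2D_0+\frac1T\sum_{u=1}^RS_u\le\frac{5(1+32\cdot33^{j-1})}R+2D_0+2T^{d-j}\sum_{u=1}^RD_u.$$
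This is at most the stated bound. ∎

**Theorem 3.9.** There is an absolute constant $c$ with the following property. For every $A\in\mathrm{PSPACE}$ and all fixed integers $d\ge1$ and $e\ge0$, a polynomial-time algorithm maps $x$ to an integer $R\ge|x|$ and a program of width at most $R^c$ and length at most $R^{d+e+c}$. The value of its game is

- at least $(1-R^{1-d})^{R^e}$ if $x\in A$, and
- at most $(3/4)^{R^e}$ if $x\notin A$.

*Proof.* Let $n=|x|$, which we may assume is at least 2. Take the least power of two $R$ such that
$$R\ge n,\qquad R\ge20\cdot33^d,\qquad R\ge\big(32((n\log R)^\kappa+1)\big)^d.$$
This is polynomial in $n$.

Let $G$ consist of a vault of height $d$, together with a *master door* for each hidden bit. The message of a master door is that bit, and its guard is the key of the outermost vault.

If $x\in A$, the player learns this key by Lemma 3.6, opens all master doors, and names $\omega$. The probability of losing is at most $\delta(L+1)^d\le R^{1-d}$.

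If $x\notin A$, turn a strategy for $G$ into one for the key game. When it first tries a master door or names a string, claim the corresponding key. The claim is correct whenever the original strategy wins. Lemma 3.8 and $D\le1-S$ give $S\le\frac14+2(1-S)$, so $S\le\frac34$.

It remains to write a program for $G$. We have $L,\ell,q,d\le R$, so a vault has at most $R^7+1$ nodes. Its own guards and messages are computed from its own random bits and its $R$ inner keys by table lookups and arithmetic modulo $Q$. This takes $R^{O(1)}$ instructions, with an absolute constant in the exponent. All random choices range over sets whose sizes are powers of two, so they can be made exactly from bits.

Draw the outermost key first and keep it in a register. Declare the master door of each random bit as soon as that bit is drawn. Process the vaults depth first, finishing the inner vaults before their parent and retaining only their keys. At most $dR$ such keys are held at once, and there are at most $2R^d$ vaults. So the width is $R^{O(1)}$ and the length is $R^{d+O(1)}$.

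Concatenate $R^e$ copies of this program and apply Lemma 3.3. ∎

### 3.5 Applying the framework

We use planar graph orientation as developed in [MIT24]. A *gadget* has ports, and a constraint saying which sets of its edges may point inward. Logic gates are gadgets whose edge directions encode bits.

A *free terminal* has one unconstrained port. An *$i$-in-3 gadget* requires exactly $i$ of its three edges to point in. A *generalized fanout* has at least three ports and exactly two legal configurations, which are complementary. A simulation of a gadget by a network is *parsimonious* if every legal configuration of the ports extends in exactly one way, and no other configuration extends.

**Lemma 3.10 ([MIT24, Section 3.5]).** Free terminals, 1-in-3 gadgets, and any one generalized fanout have planar parsimonious simulations of fanout, NOT, NOR, and OR gates, and of crossovers.

We add one gadget. A ***contact*** has two input ports, carrying bits $a$ and $b$, and no constraint.

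To turn a program into a planar network, draw its registers as $w$ horizontal tracks, with a few spare tracks below them. A random bit begins at a free terminal. A value ends at a free terminal when it is overwritten or the program finishes. For each instruction, use fanouts and crossovers to bring copies of the operands to the spare tracks, perform the instruction there, and route any result back.

A door with guard $g$ and message $m$ becomes two contacts, one for each possible bet $g'$. The contact for $g'$ receives
$$a=g\oplus g',\qquad b=a\lor m.$$

Each instruction uses $O(w)$ columns. Each simulation in Lemma 3.10 has constant size, so the network fits in a grid of area $O(w^2t)$. It has exactly one satisfying orientation for each $\omega$.

**Definition 3.11.** A position ***implements*** this network if:

1. its solutions are in bijection with the satisfying orientations;
2. each contact has an *$a$-cell* and a *$b$-cell*, which are mines exactly when $a=1$ and $b=1$ respectively, and each of which, when safe, shows a fixed number plus the other's bit;
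3. every other covered cell is silent.

**Lemma 3.12.** A position implementing the network of a program has the same value as the program's door game.

*Proof.* If a $b$-cell is safe, then $a\lor m=0$, so $a=0$. Thus $b$-cells are silent as well. An $a$-cell is safe exactly when its bet is correct, and then it shows a fixed number plus $m$. Clicking it is the same as trying the door.

A Minesweeper player can therefore follow any door strategy. When that strategy names a string, the player clicks all cells that are safe in the corresponding solution.

Conversely, a door player can simulate any Minesweeper strategy. For a click on an $a$-cell, try the door. For any other click, assume the cell is safe and supply the only clue it can show, giving up if it is never safe. When the simulated board has as many covered cells as mines, name the string corresponding to those cells, if there is one. Whenever the Minesweeper strategy would win, all the assumptions are true and the named string is correct. ∎

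## 4 Hardness proofs

### 4.1 Tiles

We implement networks with the tiles in Figure 1, their rotations and reflections, and an empty tile. Tiles are placed on a grid of spacing 8, so neighboring pictures share their border row or column. The notation is as follows.

- A letter is a covered ***variable cell***. A capital letter denotes the complement of the lowercase one.
- `#` is a covered ***wall***.
- `.` is an uncovered ***background*** cell, whose clue is the number of adjacent walls.
- `+` is an uncovered ***link***, whose clue is the number of adjacent walls plus one.

```
    connector                 contact

. . . # + # . . .        . . . # + # . . .
. . . # X # . . .        . . . # B # . . .
. . . # + # # . .        . . . # + # # # .
# # # . # x # # #        # # # # b + B # .
+ x + # + # + X +        + A + a # # # # .
# # # X # . # # #        # # # + # . . . .
. . # # + # . . .        . . # A # . . . .
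. . . # x # . . .        . . # # # . . . .
. . . # + # . . .        . . . . . . . . .

          2-in-3 gadget

. . . # + # . . . . . . . . . . .
. . . # B # . . . . . . . . . . .
. . . # + # . . . . . . . . . . .
# # # + b # . . . . . . . . . . .
+ A + a c # # # # # # # # # . . .
# # # # # + C + c + C + c # . . .
. . . . . # # # # # # # + # . . .
. . . . . . . . . . . # C # . . .
. . . . . . . . . . . # + # . . .
```

*Figure 1: The three tiles. The 2-in-3 gadget occupies two grid squares. The empty tile is all background.*

A ***port cell*** is a variable cell next to a link on the border. Ports are always placed facing other ports, so a border link touches exactly two port cells. The corresponding edge points toward the one which is a mine.

We also use connectors with some ports omitted. To omit a port, delete its port cell and the two links next to it. Every cell that is not a remaining variable or link then becomes a wall if it touches a variable, and background otherwise.

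**Proposition 4.1.** From a program of width $w$ and length $t$, we can construct in polynomial time a position with $O(w^2t)$ cells and the same value. Its solutions can be sampled uniformly in polynomial time. All arrangements of mines satisfying its clues have the same number of mines.

*Proof.* In each picture, no background cell touches a variable cell, and every wall touches a background cell. This remains true when a port is omitted: no background is lost, and the deleted inner link touches one of the two background cells diagonal to the connector's center.

So the background clues force all walls to be mines, and impose nothing else. Each link then says that exactly one adjacent variable cell is a mine.

Every link touches exactly two variable cells, except for one link in the 2-in-3 gadget, which imposes $a+b+c=1$. The satisfying arrangements of each tile are therefore exactly those indicated by its letters. Each is determined by the port cells.

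The connector gives the following gadgets:

- with one port, a free terminal;
- with two opposite ports, a straight wire;
- with its top and left ports, a turning wire;
- with its top and right ports, a NOT gate;
- with three ports, a generalized fanout.

Putting NOT gates on the ports of the 2-in-3 gadget gives a 1-in-3 gadget. NOT gates likewise give the contact its required polarity. So these tiles realize the network of Section 3.5 in area $O(w^2t)$, with exactly one arrangement for each $\omega$. We can compute that arrangement by evaluating the network, which also lets us sample uniformly.

Each pair of facing port cells contains one mine. The other variable cells contain one mine in a connector, two in a contact, and three in a 2-in-3 gadget. The number of mines is thus independent of $\omega$, and we use it as the mine total.

It remains to check parts 2 and 3 of Definition 3.11. Walls are never safe. A variable cell touching no other variable cell is silent. Variable cells touch in only two places.

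- In the 2-in-3 gadget, three cells $a,b,c$ are mutually adjacent. If one is safe, exactly one of the others is a mine, so all three are silent.
- In the contact, the cells $a$ and $b$ touch each other and no other variable. They behave as part 2 requires.

Lemma 3.12 now applies. ∎

Since the clues determine the number of mines, the hardness results below do not depend on the mine counter. They also hold if mines are placed independently with any probability strictly between 0 and 1, because conditioning on our clues gives the same uniform distribution.

### 4.2 Approximating the value

Combining Theorem 3.9 with Proposition 4.1 gives positions with
$$N\le R^{d+e+c'}$$
cells, where $c'$ is an absolute constant. In particular, $c'$ does not depend on $d$ or $e$.

**Theorem 4.2.** For all constants $\alpha>0$ and $\beta\ge0$ with $\alpha+2\beta<1$, the problem $\mathrm{Gap}(1-N^{-\alpha},\ 2^{-N^\beta})$ is PSPACE-complete under deterministic polynomial-time many-one reductions.

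*Proof.* Containment is Proposition 2.4.

For hardness, choose $\beta'$ with $\beta<\beta'<(1-\alpha)/2$. By taking $d$ and $e$ large with $e/(d+e)$ close to $\beta'$, we can arrange that
$$d-e-1\ge\alpha(d+e+c')\qquad\text{and}\qquad e>\beta(d+e+c').$$
Apply Theorem 3.9 and Proposition 4.1 to a PSPACE-complete language $A$.

If $x\in A$, the value is at least $1-R^{e+1-d}\ge1-N^{-\alpha}$.

If $x\notin A$, the value is at most $(3/4)^{R^e}$. For all sufficiently long $x$ we have $R^e\ge3N^\beta$, so this is at most $2^{-N^\beta}$. The finitely many shorter inputs can be handled by a table. ∎

In particular, it is PSPACE-complete to distinguish value at least $0.99$ from value at most $0.01$.

The value is always at least $2^{-N}$, since the player can pick one solution and assume it is the right one. So approximation within a factor of $2^N$ is trivial. Little more is possible.

**Corollary 4.3.** For every constant $0<\gamma<1$, approximating the value within a factor of $2^{N^{1-\gamma}}$ is PSPACE-hard.

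*Proof.* Take $d=2$ and choose $e>(1-\gamma)(2+e+c')$. The value is either at least $0.9^{R^e}$ or at most $0.75^{R^e}$. For long inputs, the ratio $1.2^{R^e}$ exceeds the square of the approximation factor. ∎

### 4.3 Playing well

A player need not know the value in order to win. But a good player can be used to recognize good positions.

**Corollary 4.4.** Fix $0<\alpha<1$, $C>0$, and an oracle $O$. Suppose a randomized polynomial-time player with access to $O$ wins with probability at least $N^{-C}$ from every sufficiently large position of value at least $1-N^{-\alpha}$. Then $\mathrm{PSPACE}\subseteq\mathrm{BPP}^O$.

*Proof.* Choose $\beta>0$ with $\alpha+2\beta<1$, and construct the position in the proof of Theorem 4.2. Run the player on $\lceil2N^C\rceil$ independently sampled solutions, and accept if it ever wins.

A yes-instance is accepted with probability at least $1-\exp(-2)$. A no-instance is accepted with probability at most $\lceil2N^C\rceil2^{-N^\beta}$, which tends to 0. ∎

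A #P oracle computes the exact risk of every cell. By Proposition 2.5, that is enough to win almost surely when optimal play loses with probability $o(1/N)$. When optimal play may lose with probability $N^{-\alpha}$ for a fixed $0<\alpha<1$, it does not let a polynomial-time player guarantee even an inverse-polynomial chance of winning, unless $\mathrm{PSPACE}=\mathrm{BPP}^{\#\mathrm P}$.
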